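# Sharp High-Probability Guarantees for Online ML API Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user of paid prediction APIs must decide, query by query, how to spend a fixed budget. FrugalMCT makes these decisions online. On $N$ queries, its accuracy loss is of order $\sqrt{\log(N/\epsilon)/N}$, plus a similar training term, with probability $1-\epsilon$. Online linear programming gives an expected loss of order $(\log N)/N$, but does not identify the best guarantee at a given confidence level. We propose TailSelect, a selector that needs $O(K)$ operations per query for $K$ APIs and does not know the data distribution. Under the density assumption of FrugalMCT, and for almost every binding budget, we prove that the optimal loss is
$$\frac{\kappa+o(1)}{N}\left(\sqrt{\log N+\log(1+N/M)}+\sqrt{2\log(1/\epsilon)}\right)^2$$
for $\epsilon=N^{-\gamma}$ with $\gamma$ in an explicit range. Here $M$ is the training size and $\kappa$ is an explicit constant. We also find the exact frontier of guarantees that one selector can give at all polynomial confidence levels simultaneously.

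## 1 Introduction

Prediction APIs are sold per call, and providers differ in both price and accuracy. FrugalMCT (Chen, Zaharia and Zou, 2022) calls a cheap base service, predicts the accuracy that each add-on service would bring, and weighs accuracy against cost at a price learned from $M$ training points. Its main theorem (their Theorem 4.3) assumes that the predicted accuracy vector has a continuous density. It states that, with probability $1-\epsilon$, the online selector $s^o$ and the offline optimum $s^*$ have average predicted accuracies satisfying
$$r(s^o)\ge r(s^*)-O\left(\sqrt{\frac{\log(N/\epsilon)}{N}}+\sqrt{\frac{\log(M/\epsilon)}{M}}\right).$$

Adaptive prices do better on average. Under non-degeneracy conditions, the optimal expected loss in online linear programming is $\Theta((\log N)/N)$ (Lueker, 1998; Bray, 2025), and a first-order method attains this order (Lyu, 2026). A deployment, however, sees a single stream. An expectation bound gives only $O((\log N)/(\epsilon N))$ at confidence $1-\epsilon$, which is vacuous at $\epsilon=1/N$. This leaves a question: *what is the smallest accuracy loss that can be guaranteed with probability $1-\epsilon$?*

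We answer it with TailSelect. The selector maintains an estimate of the right price and corrects it in proportion to the unspent budget. The best strength for this correction depends on the confidence required.

**Contributions.** Write $T=\log N+\log(1+N/M)$ and $L=\log(1/\epsilon)$. Our results involve two constants of the instance, $\kappa>0$ and $\eta\in(0,1/(2\kappa)]$.

1. TailSelect loses at most $(1+\delta)\Psi/N$, for any fixed $\delta>0$, where
$$\Psi=\inf_{0<\theta<\eta}\left\{\frac{\kappa T}{1-2\kappa\theta}+\frac L\theta\right\}=O(\log(N/\epsilon)).$$
2. For $\epsilon\le N^{-\gamma}$, no selector improves on $\kappa(\sqrt T+\sqrt{2L})^2/N$ to leading order. This equals $\Psi/N$ in an explicit range of $\epsilon$. For one add-on API and a log-concave density, the two are always equal.
3. A selector that is not told $\epsilon$ can guarantee loss $(AT+BL)/N$ at all polynomial confidence levels if
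$$A>\kappa,\qquad B>\max\{1/\eta,\;2\kappa A/(A-\kappa)\}.$$
It cannot do so if $A\le\kappa$ or if $B$ is below this maximum.

## 2 Related Work

**API selection:** FrugalML (Chen, Zaharia and Zou, 2020) and FrugalMCT introduced budgeted selection of prediction APIs. We keep the model, the benchmark and the price-based decision rule of FrugalMCT, and change how the price is set. As in its main theorem, accuracy means predicted accuracy.

**Online linear programming:** Dual descent gives total regret of order $\sqrt N$ without non-degeneracy (Agrawal and Devanur, 2015; Balseiro, Lu and Mirrokni, 2023). Logarithmic or nearly logarithmic expected regret was proved by Lueker (1998), Li and Ye (2022), and Bray (2025). For the uniform multi-secretary problem, Bray's upper bound has leading term $\frac18\log N$.

The closest algorithm to ours is that of Lyu (2026), which combines inventory feedback with step sizes that are large at both ends of the horizon. Our update shares these features. At degenerate budgets, logarithmic regret can be impossible (Besbes, Kanoria and Kumar, 2022; Zhang, 2026). The logarithmic bounds above concern expectations, and we know of no earlier result that identifies the leading constant of a high-probability guarantee.

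**Regret tails:** Trade-offs between typical regret and tail risk are known for bandits (Fan and Glynn, 2021; Simchi-Levi, Zheng and Zhu, 2023), where they come from exploration. Ours persists when the distribution is known. That risk aversion changes the optimal feedback gain is classical in linear-quadratic control (Jacobson, 1973; Whittle, 1981).

**Proof techniques:** The constant $\eta$ is that of the central condition of van Erven et al. (2015), applied to the dual objective. Our potential extends the analysis of strongly convex online gradient descent (Hazan, Agarwal and Kale, 2007). The lower bound combines a change of measure with martingale duality in the spirit of Brown, Smith and Sun (2010).

## 3 Preliminaries

**The selection problem.** Subtract the cost of the base call from the budget. The $K$ options then have costs $c_k\ge0$, with $c_{\rm base}=0$, and the budget is $b$ per query. Let $c_{\min}$ and $c_{\max}$ be the smallest positive cost and the largest cost.

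The $M$ training vectors and the $N$ query vectors $\mathbf a_1,\dots,\mathbf a_N$ of predicted accuracies are i.i.d. Their law $P$ has a continuous density on $[0,1]^K$. An online selector, possibly randomized, picks an option for query $t$ after seeing the training set and $\mathbf a_1,\dots,\mathbf a_t$. Its total cost must never exceed $Nb$. Let ALG be its total accuracy and OPT the best feasible total in hindsight. Its regret is
$$R=\mathrm{OPT}-\mathrm{ALG}=N\,(r(s^*)-r(s^o)).$$

**Prices.** For $p\ge0$, let $s^p(\mathbf a)$ maximize $a_k-pc_k$, with ties going to the cheapest option, and let $C(p)=C(p,\mathbf a)$ be its cost. For $p<0$, put $s^p=s^0$ and use the notional cost $C(p)=c_{\max}$. Define
$$h(p)=a_{s^p(\mathbf a)}+p\,(b-C(p))=\max_{k,\ c_k\le c\le c_{\max}}\{a_k+p(b-c)\}.\tag{1}$$
Thus $h$ is convex, with subgradient $b-C(p)$. Also $C(p)=0$ for $p\ge\bar p:=1/c_{\min}$. We write $h_t,C_t$ for these functions at $\mathbf a_t$, and set
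$$D(p)=\mathbb E\,C(p),\qquad F(p)=\sum_{t=1}^N h_t(p).$$

**Asymptotics.** The instance $(P,\mathbf c,b)$ is fixed and $N\to\infty$. Both $M$ and $\epsilon\le1/2$ may depend on $N$. Put
$$m=\min\{N,M\},\quad L=\log(1/\epsilon),\quad \ell=\log(N/\epsilon),\quad T=\log N+\log(1+N/M).$$
We assume throughout that $\ell=o(m)$. Implied constants may depend on the instance and on parameters declared fixed.

A *local sequence* is a sequence of data laws $P^\circ=P^\circ_N$ with $\|dP^\circ/dP-1\|_\infty\to0$. The constant sequence $P$ is an example. Our upper bounds hold along every local sequence, and optimality is meant in this local minimax sense.

## 4 The TailSelect Framework

We first define the constants of an instance, then give the algorithm and its guarantees. Appendix B contains the proofs.

### 4.1 The constants of an instance

**Definition 4.1.** The budget $b$ is *regular* if some $p^*>0$ satisfies
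$$D(p^*)=b,\qquad f:=-D'(p^*)>0,\qquad \sigma^2:=\operatorname{Var}C(p^*)>0.$$
In that case let $\kappa=\sigma^2/(2f)$ and
$$H_\theta(p)=\frac1\theta\log\mathbb E\,e^{\theta[h(p^*)-h(p)]},\qquad \eta=\sup\{\theta>0: H_\theta\le0\text{ on }[0,\bar p]\}.$$

The constant $\kappa$ compares the noise in spending with the response of spending to price. The constant $\eta$ controls the chance that a wrong price looks better than $p^*$ over a run of queries.

**Proposition 4.2.** Almost every $b\in(0,D(0))$ is regular. At a regular budget, $0<\eta\le1/(2\kappa)$.

The interval $(0,D(0))$ consists of the positive budgets that cannot, on average, pay for the best API on every query. From now on $b$ is regular.

### 4.2 An online algorithm

The algorithm has a design level $\ell_0$ and a parameter $\lambda>0$. A smaller $\lambda$ gives stronger feedback.

> **Algorithm 1: TailSelect.**
>
> 1. Set $\omega=\min\{\ell_0,m/\ell_0\}^{1/4}$ and $n_0=\lceil\ell_0\omega^2\rceil$. Let $\lambda_t=\lambda$ for $t\le N-n_0$, and $\lambda_t=1/\omega$ afterwards. Put
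> $$V_t=m/\omega+\sum_{j\le t}\lambda_j,\qquad W_t=\ell_0/\omega+\sum_{t<j\le N}\lambda_j.$$
> 2. Let $q_0\in[0,\bar p]$ minimize the average of $h$ over $m$ training vectors. Set $X_0=0$.
> 3. For $t=1,\dots,N$:
>    - Set $p_t=q_{t-1}-X_{t-1}/W_t$.
>    - Select $s^{p_t}(\mathbf a_t)$ if it is affordable, and the base option otherwise.
>    - In either case, set $z_t=b-C_t(p_t)$ and update
>    $$X_t=X_{t-1}+z_t,\qquad q_t=q_{t-1}-\frac{z_t-\lambda_t(p_t-q_{t-1})}{V_t}.$$

Here $q_t$ estimates $p^*$ and $X_t$ is the notional budget surplus. The budget is respected on every sample path, and each round takes $O(K)$ operations.

### 4.3 The optimal loss at a given confidence level

Let
$$\Psi=\inf_{0<\theta<\eta}\left\{\frac{\kappa T}{1-2\kappa\theta}+\frac L\theta\right\},\qquad \Psi_0=\kappa\left(\sqrt T+\sqrt{2L}\right)^2.$$

**Theorem 4.3.** Fix $\delta>0$. Run Algorithm 1 with $\ell_0=\ell$, and with $\lambda$ computed from the training set as in Appendix A. Along every local sequence and for all large $N$, with probability at least $1-\epsilon$,
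$$r(s^o)\ge r(s^*)-(1+\delta)\,\Psi/N.$$

In particular the loss is $O(\log(N/\epsilon)/N)$, and the training size enters only through a logarithm.

**Theorem 4.4.** Fix $\delta\in(0,1)$ and $\gamma>0$, and let $\epsilon\le N^{-\gamma}$. For every online selector, even one that knows $P$ and $\epsilon$, there is a local sequence with continuous densities along which, for all large $N$,
$$\Pr\big[r(s^o)<r(s^*)-(1-\delta)\Psi_0/N\big]>\epsilon.$$
The same conclusion holds under $P$ itself if $T$ is replaced by $\log N$.

Over the larger interval $0<\theta<1/(2\kappa)$, the expression defining $\Psi$ has minimum $\Psi_0$. The minimizer $\theta_0$ satisfies $2\kappa\theta_0=\sqrt{2L}/(\sqrt T+\sqrt{2L})$. The two theorems therefore **match, including the leading constant**, whenever
$$(1-2\kappa\eta)\sqrt{2L}\le2\kappa\eta\sqrt T.\tag{2}$$
For every regular instance, (2) covers $\epsilon=N^{-\gamma}$ for all sufficiently small $\gamma>0$. It covers every $\epsilon$ if $2\kappa\eta=1$.

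Outside (2), the choice $\theta=2\kappa\eta\theta_0$ gives $\Psi\le\Psi_0/(2\kappa\eta)$. There we determine the optimal loss for a prescribed $\epsilon$ only up to this factor.

### 4.4 One selector for all confidence levels

If one selector must serve every polynomial confidence level, the gap closes. Suppose $M/\log N\to\infty$. Call $(A,B)$ *attainable* if a single selector has the following property. For every $\gamma>0$, every local sequence and all large $N$,
$$\Pr[R>AT+B\gamma\log N]\le N^{-\gamma}.$$

**Theorem 4.5.** For $A>\kappa$, let
$$B^*(A)=\max\left\{\frac1\eta,\ \frac{2\kappa A}{A-\kappa}\right\}.$$

(a) If $A>\kappa$ and $B>B^*(A)$, then Algorithm 1 attains $(A,B)$ with $\ell_0=\log N$ and $\lambda=\hat\sigma^2/(2A)$. Here $\hat\sigma^2$ is the estimate of $\sigma^2$ in Appendix A.

(b) If $(A,B)$ is attainable, then $A>\kappa$ and $B\ge B^*(A)$.

Thus the two coefficients cannot be optimized separately. As $A$ approaches its limit $\kappa$, the best tail coefficient diverges.

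## 5 A Case Study: One Add-on API

**Proposition 5.1.** Suppose $K=2$ and the density of $P$ is log-concave. Then every $b\in(0,D(0))$ is regular and $2\kappa\eta=1$.

For these instances, the optimal loss is $(1+o(1))\Psi_0/N$ whenever $\epsilon\le N^{-\gamma}$ and $\ell=o(m)$.

For example, let $\mathbf a$ be uniform on the unit square, let the add-on cost be 1, and take $b=1/8$. Then $D(p)=(1-p)^2/2$ on $[0,1]$, so $p^*=f=1/2$ and $\kappa=7/64$. With $M=N$ and $\epsilon=1/N$, the optimal loss is asymptotic to
$$\frac7{64}(1+\sqrt2)^2\,\frac{\log N}{N}\approx0.64\,\frac{\log N}{N}.$$
The FrugalMCT guarantee on this instance is $O(\sqrt{(\log N)/N})$.

## 6 Conclusion

We have replaced the square-root guarantee for online API selection by a logarithmic one, with matching lower bounds and an exact trade-off between its two coefficients. The results are asymptotic, and we make no claim at irregular budgets. The exact constant for a single prescribed $\epsilon$ outside (2) remains open.

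# Appendix

**Outline.** Appendix A specifies the estimators and the choice of $\lambda$. Appendix B proves some general lemmas and then the results of the main text, in order.

## A Technical Details

**Estimators.** Let $\hat{\mathbb E}$ denote the average over the $m$ training vectors used for $q_0$. With $\beta=(\ell_0/m)^{1/5}$, define
$$\hat f=\frac{\hat{\mathbb E}[C(q_0-\beta)-C(q_0+\beta)]}{2\beta},\qquad \hat\sigma^2=\hat{\mathbb E}(C(q_0)-b)^2,$$
$$\hat H_\theta(p)=\frac1\theta\log\hat{\mathbb E}\,e^{\theta[h(q_0)-h(p)]},$$
$$\hat\eta=\sup\{\theta>0:\hat H_\theta(p)\le0\text{ for all }p\in[0,\bar p]\text{ with }|p-q_0|\ge\beta\}.$$

**Choice of $\lambda$ in Theorem 4.3.** Fix an integer $Z>4$ with
$$(1-1/Z)^{-1}(1-2/\sqrt Z)^{-1}<1+\delta.$$
Among $\hat\theta_j=j\hat\eta/Z$, for $1\le j<Z$, choose one minimizing
$$\frac{\hat\sigma^2T}{2(\hat f-\hat\theta_j\hat\sigma^2)}+\frac L{\hat\theta_j}.$$
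Set $\lambda=(1-1/Z)(\hat f-\hat\theta_j\hat\sigma^2)$. If this rule, or the one in Theorem 4.5, does not produce a finite positive number, set $\lambda=1$.

## B Proofs

Throughout, $\varphi=C(p^*)-b$, so $\mathbb E\varphi=0$ and $\mathbb E\varphi^2=\sigma^2$. We write $\mathbb E_{t-1}$ for expectation given the training set, the selector's random seed and the first $t-1$ queries.

### B.1 Helpful Lemmas

**Lemma B.1.** $\min_{p\ge0}F(p)-1\le\mathrm{OPT}\le\min_{p\ge0}F(p)$.

*Proof.* By duality, $\min_{p\ge0}F(p)$ is the value of the linear relaxation. A basic optimal solution has at most $N+1$ positive variables, and each query needs at least one. So at most one query is split. Assigning that query to the base option preserves feasibility and loses at most 1. ∎

**Lemma B.2.** $D$ is continuous on $[0,\infty)$ and continuously differentiable on $(0,\infty)$.

*Proof.* Ties have probability zero. Let $G_k(y,\mathbf u)$ be the integral of the density over the slice $\{a_k=y,\ a_j\le u_j\text{ for }j\ne k\}$ of the cube. Then
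$$\Pr[s^p=k]=\int_0^1G_k\big(y,(y+p(c_j-c_k))_{j\ne k}\big)\,dy.$$
The function $G_k$ is uniformly Lipschitz in $\mathbf u$. It is continuously differentiable in $\mathbf u$ wherever no $u_j$ equals 0 or 1. For a given $p$, this excludes only finitely many $y$. Dominated convergence gives the claim. ∎

**Lemma B.3.** Let $\|dP^\circ/dP-1\|_\infty\le\zeta$ and $D^\circ(p)=\mathbb E^\circ C(p)$. For small $\zeta$ there is a unique $p^\circ$ with $D^\circ(p^\circ)=b$. Define $H^\circ_\theta$ from $P^\circ$ and $p^\circ$ as in Definition 4.1. As $\zeta\to0$ and $p,q\to p^*$, we have $p^\circ\to p^*$ and, for fixed $\theta$,
$$D^\circ(q)-D^\circ(p)=(f+o(1))(p-q),$$
$$\mathbb E^\circ[h(p)-h(p^\circ)]=\tfrac12(f+o(1))(p-p^\circ)^2,$$
$$H^\circ_\theta(p)=-\tfrac12(f-\theta\sigma^2+o(1))(p-p^\circ)^2.$$

*Proof.* The variable $C(q)-C(p)$ has a fixed sign, so its means under $P^\circ$ and $P$ agree within a factor $1\pm\zeta$. With Lemma B.2, this gives the first formula. Since $|D^\circ-D|\le\zeta c_{\max}$, the claims about $p^\circ$ follow. Integration gives the second formula.

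The variable $h(p^\circ)-h(p)=\int_{p^\circ}^p(C(x)-b)\,dx$ is $O(|p-p^\circ|)$. It equals $(p-p^\circ)\varphi$ outside an event of probability $o(1)$, so its variance is $(\sigma^2+o(1))(p-p^\circ)^2$. Expanding the logarithmic moment generating function to second order gives the third formula. ∎

**Lemma B.4.** We have $0<\eta\le f/\sigma^2$. Fix $\theta\in(0,\eta)$ and $\bar\lambda\in(0,f-\theta\sigma^2)$. There are $r_0,\mu>0$ such that, for all small $\zeta$ and all real $p$,
$$H^\circ_\theta(p)\le\begin{cases}-\bar\lambda(p-p^\circ)^2/2,&|p-p^\circ|\le r_0,\\-\mu|p-p^\circ|,&|p-p^\circ|>r_0.\end{cases}$$

*Proof.* By Lemma B.3 and convexity, $\mathbb E[h(p)-h(p^*)]$ is at least a positive multiple of $(p-p^*)^2$ on $[0,\bar p]$. Hoeffding's lemma gives
$$H_\theta(p)\le-\mathbb E[h(p)-h(p^*)]+\theta c_{\max}^2(p-p^*)^2/8,$$
so $\eta>0$. The third formula of Lemma B.3 gives $\eta\le f/\sigma^2$. It also gives the first case, for some $r_0<\frac12\min\{p^*,\bar p-p^*\}$.

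Let $p\in[0,\bar p]$ with $p\ne p^*$. Either $h(p^*)-h(p)$ is almost surely a constant, which is then negative, or $H_\theta(p)$ is strictly increasing in $\theta$. In both cases $\theta<\eta$ implies $H_\theta(p)<0$. Since $H_\theta$ is continuous and $H^\circ_\theta\to H_\theta$ uniformly on $[0,\bar p]$, compactness gives the second case on that interval. Outside it, $H^\circ_\theta$ decreases linearly, at rate $c_{\max}-b$ to the left and $b$ to the right. Both rates are positive because $\sigma^2>0$. ∎

**Lemma B.5.** Let $(U_t)$ be a finite adapted sequence with $|U_t|\le\zeta\le1/4$ and $\operatorname{Var}_{t-1}U_t\le\zeta\nu_t$, where $\nu_t\ge0$ is predictable. With probability at least $1-2e^{-3\ell}$,
$$\Big|\sum_t(U_t-\mathbb E_{t-1}U_t)\Big|\le\sqrt\zeta\,\Big(\sum_t\nu_t+3\ell\Big).$$

*Proof.* Since $e^x\le1+x+x^2$ for $|x|\le1$, each of the two variables
$$\exp\Big(\pm\zeta^{-1/2}\sum_t(U_t-\mathbb E_{t-1}U_t)-\sum_t\nu_t\Big)$$
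has mean at most 1. Apply Markov's inequality. ∎

**Lemma B.6.** Suppose $\ell_0=\Theta(\ell)$. Along a local sequence, with probability at least $1-\epsilon/2$,
$$|q_0-p^\circ|=O(\sqrt{\ell/m}),\qquad(\hat f,\hat\sigma^2,\hat\eta)=(f,\sigma^2,\eta)+o(1).$$

*Proof.* Put $\alpha=\sqrt{\ell/m}$, so $\alpha=o(\beta^2)$. Each concentration bound below can be taken to fail with probability $O(e^{-3\ell})=o(\epsilon)$.

For each $k$, the events $\{C(p)\ge c_k\}$ are nested in $p$. By the Dvoretzky–Kiefer–Wolfowitz inequality, the first two empirical moments of $C(p)$ have error $O(\alpha)$, uniformly in $p$. For a large constant $\Gamma$, the empirical subgradient $b-\hat{\mathbb E}C(p)$ is therefore negative at $p^\circ-\Gamma\alpha$ and positive at $p^\circ+\Gamma\alpha$. This locates $q_0$. With Lemma B.3, the claims for $\hat f$ and $\hat\sigma^2$ follow.

Fix $\theta>0$. The function $e^{\theta[h(q)-h(p)]}$ is Lipschitz on $[0,\bar p]^2$ and lies between two positive constants. Hoeffding's inequality on a grid of mesh $1/m$, together with the bound on $q_0$, gives
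$$\sup_{[0,\bar p]}|\hat H_\theta-H^\circ_\theta|=O(\alpha).$$
If $\theta<\eta$, Lemma B.4 gives $H^\circ_\theta(p)\le-\Omega(\beta^2)$ whenever $|p-q_0|\ge\beta$. Hence $\hat\eta\ge\theta$.

If $\theta>\eta$, some fixed $p\ne p^*$ in $[0,\bar p]$ has $H_\theta(p)>0$. For large $N$ we then have $\hat H_\theta(p)>0$, and monotonicity in $\theta$ gives $\hat\eta\le\theta$. Both values of $\theta$ can be taken arbitrarily close to $\eta$. ∎

### B.2 Proof of Proposition 4.2

Every $b\in(0,D(0))$ equals $D(p^*)$ for some $p^*>0$. By Lemma B.2 and Sard's theorem, the critical values of $D$ on $(0,\infty)$ form a null set. Also, $\sigma^2=0$ forces $b\in\{c_1,\dots,c_K\}$. All other budgets in the interval are regular. Lemma B.4 gives the bounds on $\eta$. ∎

### B.3 Proof of Theorem 4.3

We first analyze the algorithm for a given $\lambda$.

**Lemma B.7.** Fix $\theta\in(0,\eta)$ and $0<\underline\lambda\le\bar\lambda<f-\theta\sigma^2$. Let $\ell_0=\Theta(\ell)$. Along a local sequence, condition on a training set for which $\lambda\in[\underline\lambda,\bar\lambda]$ and $|q_0-p^\circ|=O(\sqrt{\ell/m})$. With probability at least $1-\epsilon/2$,
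$$R\le\frac{\sigma^2T}{2\lambda}+\frac L\theta+o(\ell),$$
uniformly over such training sets.

*Proof.* Note that $\omega\to\infty$, $\omega^3=o(\ell)$ and $n_0=o(m)$.

*Step 1: a pathwise inequality.* Define
$$\Phi_t=\frac{V_t}2(q_t-p^\circ)^2+\frac{X_t^2}{2W_t},\qquad e_t=h_t(p^\circ)-h_t(p_t)+(p_t-p^\circ)z_t.$$
Convexity gives $e_t\ge0$. Also $\Phi_0=O(\ell/\omega)=o(\ell)$.

Write $d=q_{t-1}-p^\circ$ and $y_t=p_t-q_{t-1}=-X_{t-1}/W_t$. In round $t$, the first term of $\Phi$ changes by exactly
$$\frac{\lambda_td^2}2-d(z_t-\lambda_ty_t)+\frac{(z_t-\lambda_ty_t)^2}{2V_t}.$$
Since $W_{t-1}=W_t+\lambda_t$, the second term changes by at most
$$-y_tz_t+\frac{z_t^2}{2W_t}+\frac{\lambda_ty_t^2}2.$$
Adding these and using $d+y_t=p_t-p^\circ$, we get
$$e_t+\Phi_t-\Phi_{t-1}\le G_t+J_t,\tag{3}$$
where
$$G_t=h_t(p^\circ)-h_t(p_t)+\frac{\lambda_t}2(p_t-p^\circ)^2,\qquad J_t=\frac{(z_t-\lambda_ty_t)^2}{2V_t}+\frac{z_t^2}{2W_t}.$$

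*Step 2: the sum of the $G_t$.* Let $\Gamma=\sigma^2/\underline\lambda+1/\theta+1$. Let $\tau$ be the first $t$ with $\Phi_t>\Gamma\ell$, or $N$ if there is none. For $t\le\tau$,
$$(q_{t-1}-p^\circ)^2=O(\ell\omega/m)=o(1),\qquad y_t^2=O(\ell/W_t).$$
If $t\le N-n_0$, then $W_t\ge\ell_0\omega$, so $y_t$ and $p_t-p^\circ$ are $o(1)$. If $t>N-n_0$, then $W_t\ge\ell_0/\omega$, so $\lambda_t|y_t|$ and $\lambda_t|p_t-p^\circ|$ are $O(\omega^{-1/2})$.

In both cases Lemma B.4 gives $H^\circ_\theta(p_t)+\lambda_t(p_t-p^\circ)^2/2\le0$ for large $N$. Equivalently, $\mathbb E_{t-1}e^{\theta G_t}\le1$. By Markov's inequality, with probability at least $1-\epsilon/4$,
$$\sum_{t\le\tau}G_t\le\theta^{-1}\log(4/\epsilon).$$

*Step 3: the sum of the $J_t$.* The rounds with $N-n_0<t\le\tau$ contribute $O(n_0\omega/\ell)=O(\omega^3)=o(\ell)$. In the other rounds up to $\tau$, we have $0\le J_t=o(1)$ and
$$\mathbb E_{t-1}J_t=\tfrac12(\sigma^2+o(1))(1/V_t+1/W_t).$$
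Comparison with integrals gives
$$\sum_{t\le N-n_0}\Big(\frac1{V_t}+\frac1{W_t}\Big)\le\frac{\log(1+\lambda N\omega/m)+\log N+O(1)}\lambda\le\frac T\lambda+o(\ell).$$
Apply Lemma B.5 to these rounds, with $\nu_t=\mathbb E_{t-1}J_t$. With probability at least $1-\epsilon/4$,
$$\sum_{t\le\tau}J_t\le\frac{\sigma^2T}{2\lambda}+o(\ell).$$

*Step 4: the regret.* On the two events above, summing (3) and using $T\le2\log N$ gives
$$\sum_{t\le\tau}e_t+\Phi_\tau\le\frac{\sigma^2T}{2\lambda}+\frac L\theta+o(\ell)<\Gamma\ell.$$
Hence $\tau=N$ and $|X_N|\le\sqrt{2\Gamma\ell\,\ell_0/\omega}=o(\ell)$.

By (1), the proposed options $s^{p_t}(\mathbf a_t)$ have total accuracy $F(p^\circ)-\sum_te_t-p^\circ X_N$. Before the first unaffordable proposal, notional spending already exceeds $Nb-c_{\max}$. Total notional spending is $Nb-X_N$. So at most $(|X_N|+c_{\max})/c_{\min}=o(\ell)$ proposals are refused, and each refusal loses at most 1. Since $\mathrm{OPT}\le F(p^\circ)$, the lemma follows. ∎

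To prove the theorem, put $\theta_j=j\eta/Z$ and
$$\psi(\theta)=\frac{\sigma^2T}{2(f-\theta\sigma^2)}+\frac L\theta,\qquad\text{so that }\Psi=\inf_{0<\theta<\eta}\psi(\theta).$$
On the event of Lemma B.6, the chosen index $j$ satisfies
$$\psi(\theta_j)\le(1+o(1))\min_i\psi(\theta_i),\qquad\lambda=(1-1/Z)(f-\theta_j\sigma^2)+o(1).$$
There are finitely many indices, so Lemma B.7 applies uniformly. With probability at least $1-\epsilon$,
$$R\le(1-1/Z)^{-1}\min_i\psi(\theta_i)+o(\ell).$$

It remains to compare the grid with an arbitrary $\theta\in(0,\eta)$. If $\theta\ge\eta/\sqrt Z$, round it down. This decreases the first term of $\psi$ and multiplies the second by at most $(1-1/\sqrt Z)^{-1}$. Otherwise round it up. This decreases the second term and leaves $f-\theta_i\sigma^2\ge(1-2/\sqrt Z)f$.

Thus $\min_i\psi(\theta_i)\le(1-2/\sqrt Z)^{-1}\Psi$. Finally $\Psi\ge\Psi_0\ge\kappa\ell$, so the $o(\ell)$ term is absorbed. ∎

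### B.4 Proof of Theorem 4.4

We construct a law $Q$ for the data under which a suitable price is a martingale. That price certifies a large regret for every selector. We then transfer the conclusion to an i.i.d. law. The symbols of Algorithm 1 are reused here with new meanings. Note that $L=\Theta(\ell)$.

*Step 1: the construction.* For $q$ near $p^*$, define
$$v(q)=\frac{\sigma^2(b-D(q))}{\mathbb E[C(q)\varphi]},\qquad\frac{dP^q}{dP}=1+\frac{v(q)\varphi}{\sigma^2}.$$
Then $\mathbb E^q\varphi=v(q)$ and $\mathbb E^qC(q)=b$. So $q$ is the price $p^\circ$ of Lemma B.3 for the law $P^q$. The denominator of $v$ is Lipschitz and equals $\sigma^2$ at $p^*$. Hence
$$v(q)-v(q')=(f+o(1))(q-q')\qquad(q,q'\to p^*).\tag{4}$$
We also write $P^q$ for the joint law when all training and query vectors are i.i.d. from $P^q$.

Call round $t$ *early* if $t\le N_1=\lfloor N/2\rfloor$, and *late* otherwise. Put $n_t=M+t$ in early rounds and $n_t=N-t+\ell$ in late rounds. Let $T_1$ and $T_2$ be the sums of $1/n_t$ over the early and late rounds, and let $T'=T_1+T_2$. Then
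$$T_1=\log(1+N/M)+O(1),\qquad T_2=\log(N/\ell)+O(1).$$
So $T'\to\infty$ and $T'=T+o(\ell)$. Fix $\delta'>0$ with $\delta'(1+1/\kappa)<\delta$, and set
$$g=1+\sqrt{2(1-\delta')L/T'},\qquad\alpha_t=\frac g{fn_t},\qquad I=[p^*-T'^{-1/4},\,p^*+T'^{-1/4}].$$
Note that $g^2T'=\Theta(\ell)$.

Under $Q$, the training vectors are i.i.d. from $P$, and $\pi_0=p^*$. Write $\bar\pi=\pi_{N_1}$. In round $t$, let $q_t$ be the projection onto $I$ of
$$\pi_{t-1}\quad\text{(early)},\qquad\bar\pi+(1-1/g)(\pi_{t-1}-\bar\pi)\quad\text{(late)}.$$
Draw $\mathbf a_t$ from $P^{q_t}$. With $\varphi_t=\varphi(\mathbf a_t)$, put
$$\xi_t=\varphi_t-v(q_t),\qquad\pi_t=\pi_{t-1}+\alpha_t\xi_t.$$
The $\xi_t$ are bounded martingale differences with conditional variance $\sigma^2+o(1)$, uniformly in $t$. Since $\sum_t\alpha_t^2=O(g^2/\ell)=O(1/T')$, Doob's inequality shows that all $\pi_t$ lie in $I$ with probability $1-o(1)$. On that event no projection is active.

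Let $w$ be the point of the lattice $p^*+\mathbb Z/\sqrt{N+M}$ nearest to $\bar\pi$. Let $\mathcal G$ consist of the lattice points within $2gT'^{1/4}/\sqrt M$ of $p^*$. For large $N$ we have $\mathcal G\subset I$ and
$$\log|\mathcal G|\le T_1/2+o(\ell).\tag{5}$$
Since $\mathbb E_Q(\bar\pi-p^*)^2=O(g^2/M)$, we have $w\in\mathcal G$ with probability $1-o(1)$.

Put $d_t=\pi_{t-1}-w$ and $u_t=q_t-w$. When no projection is active,
$$u_t=d_t\quad\text{(early)},\qquad u_t=(1-1/g)d_t+(\bar\pi-w)/g\quad\text{(late)}.\tag{6}$$
In Steps 2 and 3, bounds on random sums are meant in $Q$-probability.

*Step 2: quadratic forms.* We claim that, up to errors $o(\ell)$,
$$\begin{aligned}\sum_{\rm early}d_t^2&=\frac{\sigma^2g^2T_1}{f^2},&\qquad\sum_{\rm early}d_t\xi_t&=-\frac{\sigma^2gT_1}f,\\ \sum_{\rm late}d_t^2&=\frac{\sigma^2g^2T_2}{f^2},&\sum_{\rm late}d_t\xi_t&=0.\end{aligned}\tag{7}$$

First replace $w$ by $\bar\pi$. Each sum is then a form $\sum_{i,j}A_{ij}\xi_i\xi_j$ with deterministic coefficients and diagonal entries of one sign. By orthogonality of martingale differences, such a form equals
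$$(\sigma^2+o(1))\sum_jA_{jj}+O\Big(\big(\textstyle\sum_{i,j}A_{ij}^2\big)^{1/2}\Big).$$
With indices restricted to the relevant phase, the coefficients are as follows.

| Sum | $A_{ij}$ | $\sum_jA_{jj}$ |
|---|---|---|
| early $\sum d_t^2$ | $\min(i,j)\,\alpha_i\alpha_j$ | $(g/f)^2(T_1+O(1))$ |
| early $\sum d_t\xi_t$ | $-\alpha_j\mathbf 1_{i\le j}$ | $-gT_1/f$ |
| late $\sum d_t^2$ | $(N-\max(i,j))\,\alpha_i\alpha_j$ | $(g/f)^2(T_2+O(1))$ |
| late $\sum d_t\xi_t$ | $\alpha_i\mathbf 1_{i<j}$ | $0$ |

We have $j\alpha_j\le g/f$ in early rounds and $(N-j+1)\alpha_j\le g/f$ in late rounds. So in each row $\sum A_{ij}^2=O(g^4T')=o(\ell^2)$.

Restoring $w$ shifts every $d_t$ by the same amount, at most $N^{-1/2}$. This changes the sums of squares by $O(\sqrt\ell)$ and the other sums by $O(1)$, which proves (7).

The same estimate for quadratic forms, and the bound $\mathbb E_Q(\pi_{t-1}-\bar\pi)^2=O(g^2/n_t)$, give
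$$\sum_t\alpha_t\xi_t^2=2\kappa gT'+o(\ell),\qquad\sum_t|u_t|=O(g\sqrt N).\tag{8}$$
By (4) and (8),
$$\sum_t(\varphi_t-v(w))=\sum_t\xi_t+O\Big(\sum_t|u_t|\Big)=o(\sqrt{N\ell}).\tag{9}$$

*Step 3: the dual gap and the likelihood ratio.* Let $\mathcal B$ be the set of vectors for which $C$ is not constant on $I$. It has probability $o(1)$ under $P^q$, uniformly for $q\in I$.

Temporarily treat $w\in\mathcal G$ as fixed, so that $d_t$ and $u_t$ are predictable. Consider
$$U_t=[h_t(w)-h_t(\pi_{t-1})-d_t\varphi_t]\,\mathbf 1_{\pi_{t-1}\in I},\qquad U_t'=\log\frac{dP^{q_t}}{dP^w}(\mathbf a_t)-\frac{fu_t\varphi_t}{\sigma^2}.$$
The first is $O(|d_t|)$ and vanishes unless $\mathbf a_t\in\mathcal B$. The second is $o(|u_t|)$, by (4). So Lemma B.5 applies with $\zeta=o(1)$, taking $\nu_t=d_t^2$ and $\nu_t=u_t^2$ respectively. For $U'$ we include the training vectors as $M$ initial rounds with $q_t=p^*$. Since $|\mathcal G|\le e^\ell$, a union bound makes both conclusions valid for all $w\in\mathcal G$, and hence for the random $w$ of Step 1.

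When $\pi_{t-1}\in I$, Lemma B.3 gives
$$\mathbb E_{t-1}[h_t(w)-h_t(\pi_{t-1})]=\tfrac f2\big(u_t^2-(d_t-u_t)^2\big)+o(d_t^2+u_t^2).$$
Using (6) and (7), we obtain
$$\begin{aligned}\sum_t[h_t(w)-h_t(\pi_{t-1})]&=\sum_t\big(d_t\xi_t+fd_tu_t-\tfrac f2d_t^2\big)+o(\ell)\\&=\kappa(g^2-2g)T'+o(\ell).\end{aligned}$$

Next, $h_t(\pi_{t-1})-h_t(\pi_t)$ is always $O(\alpha_t)$. If both prices lie in $I$ and $\mathbf a_t\notin\mathcal B$, it equals $\alpha_t\xi_t\varphi_t=\alpha_t(\xi_t^2+o(1))$. Also $\mathbb E_Q\sum_t\alpha_t\mathbf 1_{\mathcal B}(\mathbf a_t)=o(\ell)$. Adding these terms and using (8) gives
$$F(w)-\sum_th_t(\pi_t)=\kappa g^2T'+o(\ell).\tag{10}$$

By (4) and a Taylor expansion, the relative entropy of $P^{q_t}$ with respect to $P^w$ is $(1+o(1))f^2u_t^2/(2\sigma^2)$. Each round thus contributes $fu_t\xi_t/\sigma^2+f^2u_t^2/(2\sigma^2)$ to the log-likelihood ratio, up to the errors controlled above. The training rounds have a common $u_t$ with $Mu_t^2=O(g^2\sqrt{T'})=o(\ell)$, so together they contribute $o(\ell)$. By (6) and (7),
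$$\begin{aligned}\log\frac{dQ}{dP^w}&=\Big(\frac{g^2}2-g\Big)T_1+\frac{(g-1)^2}2T_2+o(\ell)\\&=(1-\delta')L-\frac{T_1}2+o(\ell).\end{aligned}\tag{11}$$

Let $\mathcal A$ be an event of $Q$-probability $1-o(1)$ on which all $\pi_t\in I$, $w\in\mathcal G$, and (9)–(11) hold with deterministic error bounds.

*Step 4: a small regret forces a small surplus.* For each fixed $w\in\mathcal G$, there is an event $\mathcal E_w$ with $P^w(\mathcal E_w)\ge1-\epsilon$ on which the following hold. The bounds are uniform in $w$.

(i) For every prefix or suffix $S$ of the query rounds with $|S|\ge\ell$, and for $d=\pm\sqrt{\ell/|S|}$,
$$\sum_{t\in S}[h_t(w+d)-h_t(w)]\le O(\ell).$$

(ii) $F$ has a minimizer within $O(\sqrt{\ell/N})$ of $w$.

(iii) $\sum_t[C_t(w)-b-\varphi_t+v(w)]=o(\sqrt{N\ell})$.

For (i), the summands are $O(|d|)$ and have mean $O(d^2)$. Apply Hoeffding's inequality and a union bound over at most $4N$ cases. For (ii), apply Hoeffding's inequality to the subgradients of $F$ at $w\pm\Gamma\sqrt{\ell/N}$, for a large constant $\Gamma$. Their means are $\pm(f+o(1))\Gamma\sqrt{N\ell}$. For (iii), the summands are bounded, centered and of variance $o(1)$. Apply Bernstein's inequality and $\ell=o(N)$.

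Let $\mathcal A_w$ be the part of $\mathcal A$ on which the nearest lattice point is $w$. On $\mathcal A_w\cap\mathcal E_w$, (9) and (iii) show that $F$ has a subgradient of size $o(\sqrt{N\ell})$ at $w$. Convexity, (ii) and Lemma B.1 then give
$$\mathrm{OPT}\ge F(w)-o(\ell).\tag{12}$$

Now consider any selector. Let $z_t$ be $b$ minus its cost in round $t$, and let $X_t=\sum_{j\le t}z_j$. Feasibility gives $X_N\ge0$. Put
$$e_t=h_t(w)-(\text{its accuracy in round }t)-wz_t.$$
By (1), $e_t\ge0$, and $e_t\ge h_t(w)-h_t(w+d)+dz_t$ for every real $d$.

Suppose $R\le\Psi_0$ at a point of $\mathcal A_w\cap\mathcal E_w$. By (12),
$$\sum_te_t+wX_N=F(w)-\mathrm{ALG}=O(\ell).$$
Hence $X_N=O(\ell)$, and (i) gives $|\sum_{t\in S}z_t|=O(\sqrt{\ell|S|})$ for each prefix or suffix with $|S|\ge\ell$. Shorter ones have sums $O(\ell)$. Use prefixes in early rounds and suffixes in late rounds. Since $n_t\ge\ell$, there is a constant $\Gamma_1$ such that
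$$|X_{t-1}|\le\Gamma_1\sqrt{\ell n_t}\qquad\text{for all }t.\tag{13}$$

*Step 5: martingale duality.* By (1) and summation by parts,
$$\mathrm{ALG}\le\sum_th_t(\pi_t)-\sum_t\pi_tz_t=\sum_th_t(\pi_t)-\pi_NX_N+Y,\tag{14}$$
where $Y=\sum_tX_{t-1}\alpha_t\xi_t$. Let $\tilde Y$ be the same sum with each $X_{t-1}$ clipped to the range in (13). Under $Q$, the variable $\tilde Y$ has mean zero and variance $O(\ell g^2T')=O(\ell^2)$. By Cantelli's inequality, $Q(\tilde Y\le\delta'\ell)$ is bounded below by a positive constant.

Consequently, for some $w\in\mathcal G$, the event $\mathcal D=\mathcal A_w\cap\{\tilde Y\le\delta'\ell\}$ has $Q$-probability $\Omega(1/|\mathcal G|)$. By (5) and (11),
$$P^w(\mathcal D)\ge e^{-(1-\delta')L-o(\ell)}>2\epsilon.$$
Therefore $P^w(\mathcal D\cap\mathcal E_w)>\epsilon$.

Suppose $R\le(1-\delta)\Psi_0$ at a point of $\mathcal D\cap\mathcal E_w$. Then (13) gives $Y=\tilde Y$. Since $\pi_NX_N\ge0$, relations (10), (12) and (14) give
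$$R\ge\kappa g^2T'-\delta'\ell-o(\ell)\ge(1-\delta')\Psi_0-\delta'\ell-o(\ell)>(1-\delta)\Psi_0,$$
where the last step uses $\Psi_0\ge\kappa\ell$. This is a contradiction. Hence $P^w[R>(1-\delta)\Psi_0]>\epsilon$.

*Step 6: the remaining claims.* The laws $P^w$ form a local sequence. For each $N$, replace $\varphi$ in $dP^w/dP$ by a continuous function that has $P$-mean zero, is bounded by $2c_{\max}$, and is sufficiently close to $\varphi$ in $L^1(P)$. The strict probability inequality survives, the sequence stays local, and the densities become continuous.

For the statement under $P$ itself, repeat the proof with $\alpha_t=0$ in early rounds, $T_1=0$ and $\mathcal G=\{p^*\}$. Then $w=\bar\pi=p^*$, $P^w=P$ and $T'=\log N+o(\ell)$. ∎

### B.5 Proof of Theorem 4.5

*Step 1: part (a).* Choose $\theta$ with
$$1/B<\theta<\min\{\eta,\ (A-\kappa)/(2\kappa A)\}.$$
Then $\sigma^2/(2A)<f-\theta\sigma^2$. For $\epsilon=N^{-\gamma}$ we have $\ell_0=\Theta(\ell)$ and $L=\Theta(\ell)$. By Lemmas B.6 and B.7, for large $N$ and with probability at least $1-\epsilon$,
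$$R\le AT+L/\theta+o(\ell)\le AT+BL.$$

*Step 2: the trade-off between $A$ and $B$.* Let $(A,B)$ be attainable. Pass to a subsequence on which $T/\log N$ converges; the limit lies in $[1,2]$. Applying Theorem 4.4 for every $\gamma$ and $\delta$ gives
$$A+Bx^2\ge\kappa(1+\sqrt2\,x)^2\qquad\text{for all }x>0.$$
This forces $A>\kappa$, $B>2\kappa$ and $(A-\kappa)(B-2\kappa)\ge2\kappa^2$. The last inequality is $B\ge2\kappa A/(A-\kappa)$.

*Step 3: the bound $B\ge1/\eta$.* Suppose it fails, and choose $\theta\in(\eta,1/B)$. Some $p_1\in[0,\bar p]$ has $H_\theta(p_1)>0$. For small $\nu>0$, define $p_2\ge0$ by $\nu p_1+(1-\nu)p_2=p^*$. Lemma B.3 gives $H_\theta(p_2)=O(\nu^2)$, so we can fix $\nu$ with
$$\chi:=\nu H_\theta(p_1)+(1-\nu)H_\theta(p_2)>0.$$

Fix $\Gamma>(2A+B)/\chi$ and put $n=\lceil\Gamma\log N\rceil$. Let $X$ be the selector's surplus after $N-n$ rounds. The two quantities $nH_\theta(p_i)+(p^*-p_i)X$ have weighted average $n\chi$. Along a subsequence, there is therefore a fixed $p\in\{p_1,p_2\}$ such that, with $P$-probability at least $1/2$,
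$$nH_\theta(p)+(p^*-p)X\ge n\chi.\tag{15}$$

Put $\Delta=h(p^*)-h(p)$. Let $Q$ agree with $P$, except that each of the last $n$ vectors has density $e^{\theta(\Delta-H_\theta(p))}$ relative to $P$. Let $\iota\ge0$ be the relative entropy of one such vector with respect to $P$. The probability of (15) is unchanged under $Q$. By the law of large numbers, in $Q$-probability,
$$\sum_{t>N-n}\Delta_t=n\big(H_\theta(p)+\iota/\theta\big)+o(n),\qquad\log\frac{dQ}{dP}=n\iota+o(n).$$

Apply (1) with price $p^*$ in the first $N-n$ rounds and price $p$ afterwards. The final surplus is nonnegative, so
$$F(p^*)-\mathrm{ALG}\ge\sum_{t>N-n}\Delta_t+(p^*-p)X.$$

To compare $F(p^*)$ with OPT, let $d=n^{1/4}/\sqrt N$. By Chebyshev's inequality and $n=o(\sqrt N)$, the subgradient of $F$ is $O(\sqrt N)$ at $p^*$ and $\pm(f+o(1))Nd$ at $p^*\pm d$, in $Q$-probability. Convexity and Lemma B.1 give $\mathrm{OPT}\ge F(p^*)-o(n)$.

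Combining these facts with (15) and changing measure,
$$P\big[R\ge n(\chi+\iota/\theta)-o(n)\big]\ge e^{-n\iota-o(n)}>N^{-\gamma},\qquad\gamma=\Gamma\iota+1.$$
On the other hand, $T\le2\log N$ and $B<1/\theta$ give
$$AT+B\gamma\log N\le(2A+B)\log N+n\iota/\theta.$$
Since $\Gamma\chi>2A+B$, this contradicts attainability. ∎

### B.6 Proof of Proposition 5.1

Rescaling the cost and the budget together changes neither $\kappa$ nor $\eta$, so take the add-on cost to be 1. Let $\Delta$ be the add-on accuracy minus the base accuracy. Then $D(p)=\Pr[\Delta>p]$ for $p\ge0$.

Marginals of log-concave functions are log-concave (Prékopa, 1973). Hence $\Delta$ has a log-concave density, which is positive in the interior of its support, and both $D$ and $1-D$ are log-concave on $[0,\infty)$. Every $b\in(0,D(0))$ is therefore regular, with $\sigma^2=b(1-b)$.

Let $\theta=f/\sigma^2$. The tangent lines to $\log D$ and $\log(1-D)$ at $p^*$ give
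$$D(p^*+x)\le b\,e^{-\theta(1-b)x}\quad(x\ge0),$$
$$1-D(p^*-x)\le(1-b)\,e^{-\theta bx}\quad(0\le x\le p^*).$$
For $d\ge0$ we have $h(p^*)-h(p^*+d)=Y-bd$, where $Y=\min\{(\Delta-p^*)_+,d\}$. Moreover,
$$\mathbb E\,e^{\theta Y}=1+\theta\int_0^de^{\theta x}D(p^*+x)\,dx\le e^{\theta bd}.$$
So $H_\theta(p^*+d)\le0$.

For $0\le d\le p^*$ we have $h(p^*)-h(p^*-d)=Y'-(1-b)d$, where $Y'=\min\{(p^*-\Delta)_+,d\}$. The second tangent bound gives $\mathbb E\,e^{\theta Y'}\le e^{\theta(1-b)d}$ in the same way, so $H_\theta(p^*-d)\le0$.

Thus $\eta\ge f/\sigma^2=1/(2\kappa)$, and Proposition 4.2 gives equality. ∎
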